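# Exponential Lower Bounds for the Minimum-Norm-Point Algorithm for Submodular Minimization, with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-norm-point algorithm of Fujishige and Wolfe is the standard practical method for minimizing a general submodular function. Whether it runs in polynomial time is a long-standing open question. We show that it does not. On a graph cut problem with $n$ nodes, maximum degree four and weights of $O(n\log n)$ bits, it takes $2^{\Omega(n)}$ iterations, during which it finds no constant-factor approximation to the minimum. The bound holds for every tie-breaking rule and survives inverse-polynomial relative perturbations of the weights. A small modification makes it hold for almost all starting permutations. We also show that storing more vertices does not restore polynomial time: on a denser instance, every fully corrective method takes $2^{\Omega(\sqrt n)}$ iterations. In particular, one iteration of the submodular-supermodular procedure, implemented with any of these solvers, can take exponential time.

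## 1 Introduction

Many algorithms in machine learning call a submodular minimizer in their inner loop. A function $f:2^V\to\mathbb R$ on a ground set of size $n$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. The problem

$$\min_{S\subseteq V} f(S) \tag{1}$$

can be solved in strongly polynomial time; see [6] for a recent algorithm and the history. Implementations, however, mostly use Wolfe's nearest-point algorithm [17] on the base polytope of $f$, following Fujishige [8, 9].

We study whether this algorithm solves (1) in polynomial time. The question arises in several settings.

- **Differences of submodular functions:** The submodular-supermodular (SubSup) procedure [15] solves one instance of (1) per iteration. Iyer and Bilmes [10] bound the number of iterations of its approximate version and obtain a polynomial running time from a polynomial-time minimizer. Their experiments use the minimum-norm-point algorithm, and they identify this step as the bottleneck.

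- **Probabilistic inference:** Finding a most probable assignment of a binary model with submodular energy is an instance of (1). Our hard functions are pairwise energies of the kind handled by graph cuts [13].

- **Structured sparsity:** Proximal problems for the Lovász extension are nearest-point problems over base polytopes. They are solved by Wolfe's algorithm and by its relatives, including fully corrective Frank–Wolfe, the simplicial method and limited-memory Kelley's method [1, 14, 18].

Earlier work left a wide gap. Chakrabarty, Jain and Kothari [2] proved a pseudo-polynomial upper bound. Lacoste-Julien and Jaggi [14] proved linear convergence at a rate depending on the shape of the polytope. Dadush, Végh and Zambelli [3] obtained polynomial-time algorithms by adding geometric rescaling or a combinatorial outer loop. On the negative side, De Loera, Haddock and Rademacher [4] constructed polytopes on which Wolfe's algorithm takes exponential time. Their polytopes are not base polytopes, and their insertion rule differs from the greedy rule used for (1). They asked whether the algorithm does better on base polytopes. To our knowledge, no superpolynomial lower bound was known in that case.

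Sections 2 and 3 review cut functions and the algorithms. In Section 4 we build a graph on which the algorithms count in binary. Widely separated scales and embedded counters are familiar from lower bounds for pivoting and strategy iteration [12, 7]. Here the difficulty is to make an exact Euclidean projection erase the low bits at every carry, even when all earlier vertices remain available. Section 5 derives the lower bounds and their consequence for SubSup. Arithmetic is exact throughout.

## 2 Modular Lower Bounds and Cut Functions

### 2.1 Modular Lower Bounds

Assume $f(\emptyset)=0$. The base polytope is

$$\mathcal B_f=\{x\in\mathbb R^V: x(S)\le f(S)\ \text{for all } S,\ x(V)=f(V)\}.$$

A permutation $\sigma$ with prefixes $S_0\subset S_1\subset\dots\subset S_n$ defines a modular lower bound $h_\sigma$ on $f$ by $h_\sigma(\sigma(i))=f(S_i)-f(S_{i-1})$.

**Theorem 2.1.** ([5, 8]) *The vectors $h_\sigma$ are the vertices of $\mathcal B_f$. If $\sigma$ sorts $x$ in nondecreasing order, then $h_\sigma$ minimizes $\langle x,\cdot\rangle$ over $\mathcal B_f$. If $x^*$ is the point of $\mathcal B_f$ of least Euclidean norm, then $\{v:x^*(v)<0\}$ minimizes $f$.*

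When $\sigma$ sorts $x$, we call $h_\sigma$ a *greedy vertex at $x$*.

### 2.2 Cut Functions

A directed graph with arc capacities $w_{uv}>0$ and node weights $m\in\mathbb R^V$ defines the submodular function

$$f(S)=m(S)+\sum_{u\in S,\ v\notin S}w_{uv}. \tag{2}$$

We call this a *cut function*. Minimizing it is a minimum $s$–$t$ cut problem.

An arc $u\to v$ is *active* in $\sigma$ if $u$ precedes $v$. Computing the marginals in (2) gives

$$h_\sigma=m+\sum_{u\to v\ \text{active}}w_{uv}(e_u-e_v). \tag{3}$$

The *gain* of the arc at $x$ is $w_{uv}(x(v)-x(u))$. If no arc has gain zero, the greedy vertex at $x$ is unique, and its active arcs are those of positive gain. We write

$$G_x(q)=\langle x,m-q\rangle .$$

For a vertex $q$, this is the total gain of its active arcs.

## 3 The Minimum-Norm-Point Procedure

For an affinely independent set $Q$, its *affine minimizer* is the point of least norm in its affine hull. The *coefficients* of a point are its affine coordinates with respect to $Q$.

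**Algorithm 1** The minimum-norm-point procedure [17, 9]

1. Start with $x=h_{\sigma}$ for some permutation $\sigma$, and $Q=\{x\}$.
2. Let $q$ be a greedy vertex at $x$. If $\langle x,q\rangle\ge\|x\|^2$, stop. Otherwise add $q$ to $Q$.
3. Let $y$ be the affine minimizer of $Q$. If all its coefficients are positive, set $x=y$ and go to step 2.
4. Move $x$ to the last point of the segment from $x$ to $y$ that lies in $\operatorname{conv}Q$. Delete the vertices whose coefficients are now zero, and go to step 3.

An *iteration* is an execution of step 2.

A *fully corrective method* has the same steps 1 and 2. It then replaces $x$ by the point of least norm in $\operatorname{conv}Q$, and may delete any vertices provided that $x$ stays in the hull. Deleting none is allowed. This version is dual to Kelley's cutting-plane method with a quadratic regularizer [1, 18]. Kelley's method is known to be slow on general convex functions [16, Section 3.3].

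We use the following optimality condition repeatedly. A point $x\in\operatorname{conv}Q$ has least norm there if and only if $\langle x,q\rangle\ge\|x\|^2$ for all $q\in Q$. A vertex for which this inequality is strict has weight zero in every convex representation of $x$.

**Lemma 3.1.** *Suppose that after step 2 of Algorithm 1 we have $Q=D$, and that $C\subseteq D$ contains the new vertex. Assume:*

1. *whenever $C\subseteq D'\subseteq D$, the affine minimizer of $D'$ has positive coefficients on $C$;*
2. *the affine minimizer $z$ of $C$ satisfies $\langle z,q\rangle>\|z\|^2$ for all $q\in D\setminus C$.*

*Then the next iteration starts with $x=z$ and $Q=C$.*

*Proof.* The first move in step 4, if there is one, has positive length because all old vertices have positive coefficients. By the first assumption, every move leaves the coefficients on $C$ positive. Hence no member of $C$ is deleted.

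The inner loop therefore ends at the point of least norm in $\operatorname{conv}D'$ for some $C\subseteq D'\subseteq D$, with all coefficients positive. By the optimality condition, this point is $z$ and $D'=C$. ∎

## 4 A Cut Function That Simulates a Counter

Consider a small problem on which the next greedy vertex would make substantial progress. Add a separate arc with a huge capacity and a slightly positive gain. The greedy vertex now includes this arc, so the projection gives the vertex only a tiny weight. That weight is enough to deactivate the arc, and the useful vertex arrives one iteration later.

If the first vertex is then discarded, the arc becomes active again. Each useful step now costs two iterations, and nesting $k$ such arcs gives $2^k$. To force the discarding, we attach *tags* that make a vertex unprofitable once the higher bits have changed.

### 4.1 The construction

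Let $k$ be a sufficiently large integer. All asymptotic notation refers to $k\to\infty$, with absolute constants. Put

$$\theta=k^{-2},\qquad \varepsilon=k^{-5},\qquad \gamma=k^{-11},\qquad L_i=k^{7(2k-i)}\quad(0\le i<k).$$

Let $T$ be any set of triples $(i,j,\beta)$ with $0\le i<j<k$ and $\beta\in\{0,1\}$. These are the tags. The cut function $f_T$ has three kinds of parts.

- **The core.** Nodes $o_1,o_2,o_3$ have weights $-\frac18,-\frac1{16},\frac38$. There is one arc $o_1\to o_3$, of capacity $2$.

- **The bits.** For each $i$, nodes $a_i,b_i$ have weights $-\gamma/(2L_i)$ and $\gamma/(2L_i)$. The *main arc* $a_i\to b_i$ has capacity $L_i$.

- **The tags.** Each $(i,j,\beta)\in T$ has a node $c$ of weight $\varepsilon(\theta-\beta)/L_i$ and two arcs. Its *sensor* is $a_i\to c$, of capacity $\varepsilon L_i$. Its *driver* has capacity $2\varepsilon L_j^2/L_i$. The driver is $a_j\to c$ if $\beta=0$, and $c\to b_j$ if $\beta=1$.

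We allow each capacity and node weight to be multiplied by its own arbitrary factor in $[1-k^{-4},1+k^{-4}]$. All estimates below include this perturbation.

Let $\sigma_0$ list $o_3,o_1,o_2$, then the nodes $b_i$, then the tag nodes, and then the nodes $a_i$. No arc is active in $\sigma_0$, so the graph is acyclic and $h_{\sigma_0}=m$.

This is also the unique vertex of least norm. Indeed $\|m\|<1/2$, and every capacity exceeds $1$. Any other vertex has a node with an active outgoing arc and no active incoming arc. Its coordinate at that node exceeds $1/2$.

*Bundle $i$* consists of the main arc $a_i\to b_i$, the sensors of tags $(i,\cdot,\cdot)$, and the drivers of tags $(\cdot,i,\cdot)$. It contains every arc incident with $a_i$ or $b_i$. Apart from the main arc it has $O(k)$ arcs, each of capacity $O(\varepsilon L_i)$.

For $0\le t<2^k$, write $t=\sum_i t_i2^i$ in binary. Let $A_t$ contain the core arc and, for each $i$ with $t_i=0$, the following arcs of bundle $i$:

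- the main arc and all the drivers;
- the sensors of those tags $(i,j,\beta)$ for which $t_j=\beta$.

Let $v_t$ be the vector (3) with active set $A_t$. Lemma 4.3 will show that it is a vertex. The part of $A_t$ in bundle $i$ depends only on the bits in positions $i$ and above. For $t<2^k-1$, the *level* of $v_t$ is the position of the lowest zero bit of $t$.

### 4.2 The iterates

When $t_j=1$, define $t[j]=2^j\lfloor t/2^j\rfloor-1$. This number agrees with $t$ above position $j$, has a zero at $j$, and has ones below $j$. Put

$$C_t=\{m\}\cup\{v_{t[j]}:t_j=1\}.$$

For $t\ge1$, put $D_t=C_{t-1}\cup\{v_{t-1}\}$. If $r$ is the position of the lowest one bit of $t$, then $t[r]=t-1$ and

$$D_t=C_t\cup\{v_{t-1-2^i}:i<r\}. \tag{4}$$

The members of $D_t\setminus\{m\}$ have distinct levels. If $q$ has level $l$, then $q-m$ is nonzero at $a_l$ and zero at $a_i$ for $i<l$. Thus $D_t$ is affinely independent. Let $x_t$ be the affine minimizer of $C_t$, so that $x_0=m$.

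We first estimate a general affine combination

$$x=m+\sum_{l\in J}\frac{\psi_l}{2L_l^2}\,(q_l-m), \tag{5}$$

where $J\subseteq\{0,\dots,k-1\}$, each $q_l$ is some $v_s$ of level $l$, and the $\psi_l$ are real. Set $\psi_l=0$ for $l\notin J$, and $\Psi=\max_l|\psi_l|$.

**Lemma 4.1.** *The point (5) satisfies the following.*

*(a) Each of $L_ix(a_i)$ and $-L_ix(b_i)$ equals*
$$\tfrac12(\psi_i-\gamma)+O\big(k^{-4}(|\psi_i|+\gamma)+k^{-14}\Psi\big).$$

*(b) For the node $c$ of a tag $(i,j,\beta)$, let $\chi=\psi_j$ if $\beta=0$ and $\chi=1-\psi_j$ if $\beta=1$. Then*
$$L_ix(c)/\varepsilon=\theta-\chi+O\big(|\psi_i|+k^{-4}(1+\Psi)\big).$$

*(c) Any subset of bundle $i$ that contains the main arc has total gain $-\psi_i+O(k^{-4}(1+\Psi))$. Moreover, for every $s$,*
$$G_x(v_s)=1-\sum_{i:\,s_i=0}\psi_i+O\big(k^{-3}(1+\Psi)\big).$$

*Proof.* Define the *load* of an arc as the sum of the coefficients $\psi_l/(2L_l^2)$ over those $q_l$ in which it is active. By (3), the arc adds its capacity times its load to its tail, and subtracts the same amount from its head.

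An arc of bundle $i$ is active only in vectors of level at most $i$. Since $L_i^2/L_l^2=k^{-14(i-l)}$, levels below $i$ contribute $O(k^{-14}\Psi)/L_i^2$ to its load. Hence the main arc and the drivers of bundle $i$ have load

$$\frac{\psi_i+O(k^{-14}\Psi)}{2L_i^2},$$

and its sensors have load $O(|\psi_i|+k^{-14}\Psi)/L_i^2$.

In (a), the node weight and the main arc give the leading term. The other incident arcs have total capacity $O(k\varepsilon L_i)=O(k^{-4}L_i)$.

In (b), the node weight contributes $\theta-\beta$. The driver contributes $-\psi_j$ if $\beta=0$ and $\psi_j$ if $\beta=1$. The sensor contributes $O(|\psi_i|)$. Each of these holds up to $O(k^{-4}(1+\Psi))$.

For (c), the main arc has gain $-\psi_i+O(k^{-4}(1+\Psi))$ by (a). By (a) and (b), every endpoint of an arc in bundle $i$ has coordinate $O(1+\Psi)/L_i$. The other arcs of the bundle therefore contribute $O(k\varepsilon(1+\Psi))$. Finally, the core arc has load $O(\Psi/L_{k-1}^2)$, so its gain is $1+O(k^{-4}(1+\Psi))$. Summing over the bundles gives the formula for $G_x(v_s)$. ∎

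**Lemma 4.2.** *Let $t\ge1$ and $C_t\subseteq D'\subseteq D_t$. The affine minimizer of $D'$, written as in (5), satisfies $\psi_i=t_i+O(k^{-3})$ for every $i$. Its coefficients on $C_t$ are positive.*

*Proof.* The affine minimizer $x$ satisfies $G_x(q)=0$ for all $q\in D'$. By (4), every level in $J$ is either a one bit of $t$ or lies below $r$.

If $t_j=1$, the only zero bit of $t[j]$ in $J$ is $j$. If $i\in J$ and $i<r$, the only zero bits of $t-1-2^i$ in $J$ are $i$ and $r$. Lemma 4.1(c) gives, respectively,

$$\psi_j=1+O(k^{-3}(1+\Psi)),\qquad \psi_i+\psi_r=1+O(k^{-3}(1+\Psi)).$$

Thus $\Psi\le1+O(k^{-3}(1+\Psi))$. Hence $\Psi\le2$, and the estimates follow. The coefficient of $m$ is $1-\sum_l\psi_l/(2L_l^2)>0$. ∎

### 4.3 The greedy step

**Lemma 4.3.** *For $0\le t<2^k$, the arcs of $A_t$ have positive gain at $x_t$, and all other arcs have negative gain. Hence $v_t$ is the unique greedy vertex at $x_t$. Moreover, $\langle x_t,v_t\rangle<\|x_t\|^2$.*

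*Proof.* At $x_t$ we have $\psi_i=1+O(k^{-3})$ when $t_i=1$, and $\psi_i=0$ exactly when $t_i=0$. By Lemma 4.1(a), each of $L_ix_t(a_i)$ and $-L_ix_t(b_i)$ equals

$$\begin{cases}\frac12+o(1)&\text{if } t_i=1,\\[2pt] -\frac\gamma2(1+o(1))&\text{if } t_i=0.\end{cases} \tag{6}$$

This gives the signs for the main arcs. The core arc has gain $1+o(1)$.

Consider a tag $(i,j,\beta)$ with node $c$. By Lemma 4.1(b),

$$|x_t(c)|=O(\varepsilon/L_i)=O(k^{-12}/L_j)=o(\gamma/L_j). \tag{7}$$

The sign of the driver's gain is therefore decided by its other endpoint. By (6), it is positive if $t_j=0$ and negative otherwise.

If $t_i=1$, the sensor has negative gain by (6) and (7). If $t_i=0$, Lemma 4.1(b) shows that $L_ix_t(c)/\varepsilon$ is $\theta+O(k^{-3})$ when $t_j=\beta$, and $-1+o(1)$ otherwise. Since $k^{-3}=o(\theta)$ and $\gamma=o(\varepsilon\theta)$, the sensor then has gain

$$\begin{cases}\varepsilon^2\theta\,(1+o(1))&\text{if } t_j=\beta,\\[2pt] -\varepsilon^2(1+o(1))&\text{if } t_j\ne\beta.\end{cases} \tag{8}$$

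This accounts for all arcs. Since $m\in C_t$, we have $\langle x_t,m\rangle=\|x_t\|^2$, and so

$$G_{x_t}(q)=\|x_t\|^2-\langle x_t,q\rangle\quad\text{for every } q. \tag{9}$$

The last claim follows from $G_{x_t}(v_t)>0$. ∎

### 4.4 Discarding old vertices

**Lemma 4.4.** *Let $s<t$, let $j$ be the highest position where $s$ and $t$ differ, and suppose $s\ne t[j]$. Suppose also that for every $i<j$ with $s_i=t_i=0$, there is a tag $(i,l,s_l)\in T$ with $s_l\ne t_l$. Then $\langle x_t,v_s\rangle>\|x_t\|^2$.*

*Proof.* The numbers $s$ and $t[j]$ agree in positions $j$ and above, and $t[j]$ has only ones below $j$. Thus $A_s$ consists of $A_{t[j]}$ together with one part of bundle $i$ for each $i<j$ with $s_i=0$. There is at least one such $i$. Since $G_{x_t}(v_{t[j]})=0$, by (9) it suffices to show that each added part has negative gain at $x_t$.

If $t_i=1$, the gain is $-1+o(1)$ by Lemma 4.1(c).

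If $t_i=0$, the main arc and the drivers contribute $O(\gamma)$, by (6) and (7). By (8), the sensors of positive gain contribute $O(k\varepsilon^2\theta)$. Both amounts are $o(\varepsilon^2)$. The sensor of the tag $(i,l,s_l)$ belongs to $A_s$ and contributes $-\varepsilon^2(1+o(1))$. The total is negative. ∎

## 5 Theoretical Results

### 5.1 The minimum-norm-point procedure

**Theorem 5.1.** *For every sufficiently large $k$ there is a cut function $f$ on $n=4k+1$ nodes, with maximum degree four and integer data of $O(k\log k)$ bits, such that the following hold.*

1. *Started at the vertex $h_{\sigma_0}$ of least norm, Algorithm 1 does not stop in its first $2^k$ iterations, however ties are broken.*
2. *The minimum of $f$ is negative, and every set $S$ evaluated in these iterations has $f(S)\ge2^{-k}\min f$.*
3. *Both statements remain true after arbitrary relative perturbations of size at most $k^{-4}$ to the capacities and node weights.*

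*Proof.* Take $f_T$ with

$$T=\{(i,i+1,\beta):0\le i<k-1,\ \beta\in\{0,1\}\}.$$

The graph has $3+2k+2(k-1)$ nodes and maximum degree four. Multiplying the unperturbed data by $16k^{11}L_0$ makes them integers of $O(k\log k)$ bits. This only rescales the run, so we keep the original units.

We show by induction that iteration $t+1$ starts with $x=x_t$ and $Q=C_t$, for $0\le t<2^k$. This is true for $t=0$. If it is true for $t-1$, then by Lemma 4.3 step 2 produces $Q=D_t$, with new vertex $v_{t-1}\in C_t$. Lemma 4.2 gives the first assumption of Lemma 3.1.

For the second assumption, let $s=t-1-2^i$ with $i<r$, as in (4). The highest position where $s$ and $t$ differ is $r$, and $i$ is the only zero bit of $s$ below $r$. The pair $(s_{i+1},t_{i+1})$ is $(1,0)$ if $i+1<r$, and $(0,1)$ if $i+1=r$. So Lemma 4.4 applies with the tag $(i,i+1,s_{i+1})$.

Lemma 3.1 completes the induction. By Lemma 4.3, the algorithm stops at none of the points $x_t$.

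On the core, each $x_t$ is within $o(1)$ of $m$, so it orders the core as $o_1,o_2,o_3$. The permutation $\sigma_0$ orders it as $o_3,o_1,o_2$. Every prefix of either order has nonnegative value in the core. The rest of the graph contributes at least $-n/L_{k-1}$ to any set, since its node weights have absolute value at most $1/L_{k-1}$. On the other hand, $f(\{o_2\})\le-1/17$. This proves the second statement. The third holds because Section 4 allowed the perturbation throughout. ∎

If $M=\max_S|f(S)|$ for the integer instance, the bound reads $2^k=M^{\Omega(1/\log\log M)}$. In particular, the dependence on $M$ in the pseudo-polynomial bound of [2] cannot be made polylogarithmic.

### 5.2 Fully corrective methods

With more tags, every discarded vertex stays useless for the rest of the count.

**Theorem 5.2.** *For every sufficiently large $k$ there is a cut function on $n=\binom k2+2k+3$ nodes, with integer data of $O(k\log k)$ bits, for which statements 1–3 of Theorem 5.1 hold for Algorithm 1 and for every fully corrective method.*

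*Proof.* Take $T=\{(i,j,0):0\le i<j<k\}$. Let $s<t$ with $v_s\notin C_t$, and let $j$ be the highest position where $s$ and $t$ differ. Then $s_j=0$ and $t_j=1$. Lemma 4.4 applies with $l=j$ and gives

$$\langle x_t,v_s\rangle>\|x_t\|^2. \tag{10}$$

For Algorithm 1, the previous induction now applies.

For a fully corrective method, we show that iteration $t+1$ starts with $x=x_t$ and

$$C_t\subseteq Q\subseteq\{m,v_0,\dots,v_{t-1}\}.$$

This holds for $t=0$. Assume it for $t-1$. By Lemma 4.3 the method adds $v_{t-1}$, after which $Q\supseteq D_t\supseteq C_t$. By Lemma 4.2, $x_t\in\operatorname{conv}Q$, and by (10) it has least norm there.

Again by (10), a convex representation of $x_t$ can use only $C_t$. It uses all of $C_t$, by affine independence and Lemma 4.2. So no member of $C_t$ can be deleted. The remaining statements follow as in Theorem 5.1. ∎

### 5.3 Random starting permutations

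Relabeling the nodes makes any fixed starting permutation equal to $\sigma_0$. We next show that choosing the permutation at random does not help either.

**Theorem 5.3.** *Adding $k$ nodes to the unperturbed instance of Theorem 5.1 or 5.2 gives a cut function, with integer data of $O(k^2\log k)$ bits, on which the respective algorithms take at least $2^k$ iterations from all but at most a $1/k!$ fraction of the starting permutations.*

*Proof.* Work in the units of Section 4. Let $V$ be the old node set and $N=|V|\le k^2$. Let $H=k^{O(k)}$ be an integer exceeding $k^{20}$ times the sum of all old capacities and absolute node weights.

Add nodes $z_1,\dots,z_k$, where $z_j$ has weight $-H^j$. For $1\le j<k$, add *path arc $j$*, namely $z_j\to z_{j+1}$ with capacity $H^{j+1}$. For each $v\in V$, add a *reset arc* $v\to z_1$ with capacity $p_vH$, where $p_v$ is the position of $v$ in $\sigma_0$.

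We assign types as follows.

- A vertex has type $j\ge1$ if its highest active path arc is $j$.
- A vertex has type $0$ if no path arc is active and all reset arcs are active.
- The points $\bar x_t=(x_t,-H,\dots,-H^k)$ have type $-1$.

The starting vertex has type at least $1$ unless the permutation lists $z_k,\dots,z_1$ in that order. This exception has probability $1/k!$.

*The greedy step lowers the type by one.* A vertex of type $j\ge1$ has coordinate $(1+o(1))H^{j+1}$ at $z_j$, coordinate $-2H^{j+1}$ at $z_{j+1}$, and coordinate $-H^l$ at $z_l$ for $l>j+1$. Its other coordinates are $O(N^2H^j)$. Its sorted order thus begins with $z_k,\dots,z_{j+1}$ and ends with $z_j$. Every greedy vertex at it has type $j-1$.

A vertex of type $0$ has coordinate $(p_v+o(1))H$ at each $v\in V$. Its sorted order is $z_k,\dots,z_1$ followed by $\sigma_0$, so the greedy vertex is $\bar x_0$.

*Vertices of higher type are useless.* We claim that

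$$\langle x,q-x\rangle>0\quad\text{if $q$ has type $j\ge0$ and $x$ has smaller type.} \tag{11}$$

Expand $q-x$ over the arcs using (3). If $j\ge1$, path arc $j$ contributes

$$H^{j+1}\big(x(z_j)-x(z_{j+1})\big)=(1+o(1))H^{2j+2}.$$

Higher path arcs contribute nothing. The remaining arcs have total capacity $O(N^2H^j)$, and $x$ is $O(N^2H^j)$ at their endpoints. Together they contribute $o(H^{2j+2})$.

If $j=0$, then $x=\bar x_t$ with $\|x_t\|\le\|m\|<1$. The reset arcs contribute at least $H(H-1)$, and the old arcs contribute $O(H)$. This proves (11).

By (11), each new vertex has smaller norm than its predecessor and is the point of least norm in the hull of all vertices seen so far. It therefore becomes the next iterate, both in Algorithm 1 and in a fully corrective method. The run reaches $\bar x_0$, at which point Algorithm 1 holds only this vertex.

At every $\bar x_t$, all new arcs have negative gain. So the later greedy vertices agree with $\bar x_0$ on the new nodes, and these coordinates do not affect the projections. Any retained vertex of nonnegative type receives weight zero by (11). The run now follows that of Theorem 5.1 or 5.2. Scaling as before gives integer data of the stated size. ∎

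### 5.4 The submodular-supermodular procedure

To minimize a difference $F-g$ of submodular functions, SubSup starts at $\emptyset$, chooses a permutation $\pi$, and minimizes $F-h^g_\pi$. Here $h^g_\pi$ is the modular lower bound on $g$ defined by $\pi$ [15, 10].

**Corollary 5.4.** *Let $k$ be sufficiently large, let $g$ be any normalized submodular function on $4k+1$ elements, and let $\pi$ be any permutation. There is a cut function $F$ for which the first iteration of SubSup on $F-g$, using $\pi$, takes at least $2^k$ iterations of Algorithm 1 started at the vertex of least norm. If $g$ is modular, one $F$ works for every $\pi$.*

*Proof.* Take $F=f+h^g_\pi$, with $f$ from Theorem 5.1. The first subproblem is $f$. If $g$ is modular, then $h^g_\pi=g$ for every $\pi$. ∎

Thus the polynomial bound for approximate SubSup in [10, Theorem 5.4] depends on the choice of inner solver. It does not carry over to the minimum-norm-point implementation.

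## 6 Discussion

The minimum-norm-point algorithm is neither strongly nor weakly polynomial for submodular minimization, even on minimum cut problems of bounded degree. Changing the tie-breaking rule, starting from a random permutation, or keeping every vertex does not make it polynomial. A polynomial guarantee requires a more substantial change, such as the rescaling in [3].

The instances are easy for maximum flow algorithms, and their weights span many orders of magnitude. By [2], large weights are unavoidable in any superpolynomial example. Our polytopes also have exponentially many vertices, so the results say nothing about the greedy insertion rule when the input is an explicit list of points.

Two quantitative questions remain. One is whether the number of iterations can be as large as $M^{\Omega(1)}$ when $M$ is exponential in $n$. The other is whether the bound for unlimited memory can be raised to $2^{\Omega(n)}$ for every tie-breaking rule.
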